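# Well-posedness and scalarization in vector optimization: exact conditions and non-compact efficient frontiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

For ordering cones with interior points, Miglierina, Molho and Rocca proved that a vector problem is well-posed at a minimal point exactly when its oriented distance scalarization is well-set. They deduced that quasiconvex problems are well-posed under compactness assumptions. We extend their equivalence to arbitrary sets of minimal points, with the scalar solution set prescribed, and show that it holds for all problems if and only if the cone is non-flat. For such cones, we characterize well-posedness of continuous quasiconvex problems on locally compact sets.

We then treat bounded efficient frontiers that need not be compact or closed. For closed convex upper images in a reflexive space, ordered by a solid cone with bounded base, we obtain an error bound in the image space that depends only on the cone and on the diameter of the frontier. For Lorentz cones of dimension at least three it has the optimal exponent 1/2, and it covers continuous quasiconvex objectives with weakly compact level sets. Finally, for a solid cone in $\mathbb R^m$, minimization of the identity is weakly well-posed on every compact convex set if and only if the cone has no face of dimension between $2$ and $m-2$. For the Pareto order this means $m\le 3$.

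**Keywords:** well-posedness, vector optimization, oriented distance, quasiconvexity, error bounds, faces of cones.

## 1 Introduction

Tykhonov well-posedness asks that approximate solutions of a problem approach its exact solutions. In vector optimization this can be required at one minimal point or along the whole efficient frontier. Miglierina, Molho and Rocca [18] compared the resulting notions and proved the following, for a continuous objective and a cone with interior points.

- B-well-posedness at a minimal point is equivalent to well-setness of the oriented distance scalarization [18, Theorem 5.6].
- In finite dimensions, a quasiconvex problem is well-posed at each minimal point with compact preimage. It is globally B-well-posed if the frontier and all these preimages are compact [18, Propositions 6.6 and 6.7].

Durea [13] obtained pointwise results with another class of scalar problems and weaker continuity. Global notions referring to weakly efficient solutions were studied in [8], [9], [10]; see also the thesis [20]. For efficient solutions, Lalitha and Chatterjee [16] gave sufficient conditions for Levitin–Polyak well-posedness based on compactness and on closedness of the solution set. The scalarization theorem is still stated for solid cones in [21]. To our knowledge, the assumptions of [18] have not been replaced by exact ones, and the global results do not reach convex problems whose efficient set is not closed. Such problems occur already in $\mathbb R^3$ [2].

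This paper has two aims. The first is to find the exact range of the results of [18]. After some preliminaries, Section 4 extends the scalarization theorem to any set of minimal points and identifies the cones for which it holds. In Banach spaces these are the generating cones, including the positive cones of $\ell^p$ and $L^p$. Section 5 replaces the compactness assumptions for quasiconvex problems on locally compact sets by necessary and sufficient conditions. These two sections use elementary arguments. They also show that B-well-posedness fails whenever the efficient set is not closed in the feasible set.

The second and main aim is to go past this obstruction with the metric (weak) form of B-well-posedness. In Section 6 the image space is reflexive, the cone is solid with a bounded base, and the frontier is bounded. For closed convex upper images we estimate the distance of an approximately minimal value from the frontier (Theorem 6.3). For smooth cones of dimension at least three, the estimate applies to continuous quasiconvex objectives with weakly compact level sets (Theorem 6.6). In finite dimensions we determine exactly the cones for which the compactness of the frontier can be dropped (Theorem 6.8). Passing from values to solutions requires M-well-posedness, a necessary condition which holds, for instance, when the objective has a uniformly continuous inverse.

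## 2 Problem setting and notation

Let $X,Y$ be real normed spaces and let $B$ be the closed unit ball of $Y$. The space $Y$ is ordered by a closed, convex, pointed cone $K\ne\{0\}$, and $y\le z$ means $z-y\in K$. The cone is *solid* if $\operatorname{int}K\neq\emptyset$. We write $K^+$ for the set of $\lambda\in Y^*$ that are nonnegative on $K$, and $[a,b]$ for the segment joining $a$ and $b$.

Given $\emptyset\neq S\subseteq X$ and $f:S\to Y$, the problem $(S,f)$ is
$$\min f(x),\qquad x\in S .$$
A point $y\in f(S)$ is *minimal* if $f(S)\cap(y-K)=\{y\}$. The set of minimal points is $\mathrm{Min}=\mathrm{Min}(S,f)$, and $\mathrm{Eff}=f^{-1}(\mathrm{Min})$. The *upper image* $f(S)+K$ has the same minimal points as $f(S)$. Continuity of $f$ is assumed only where stated.

The *level sets* of $f$ are the sets $\{x\in S:f(x)\le y\}$, $y\in Y$. For convex $S$, the function $f$ is *$K$-quasiconvex* if they are convex. It is *$K$-convex* if $f((1-t)x+tx')\le(1-t)f(x)+tf(x')$ for $x,x'\in S$ and $t\in[0,1]$.

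**Definition 2.1** The cone $K$ is *non-flat* if there is $c>0$ such that, for every $v\in Y$, some $k\in K$ satisfies $v\le k$ and $\|k\|\le c\|v\|$.

A solid cone is non-flat: if $e+rB\subseteq K$, take $k=\|v\|e/r$. By the Krein–Šmulian theorem (see [1]), a closed convex cone in a Banach space is non-flat if and only if $K-K=Y$.

## 3 Notions of well-posedness

The pointwise and global notions of Bednarczuk [3] can be treated together. For $\emptyset\ne P\subseteq\mathrm{Min}$ put
$$E_P=f^{-1}(P),\qquad Q_P(k)=\{x\in S: f(x)\in P+k-K\},\quad k\in K .$$
By minimality, $Q_P(0)=E_P$. A sequence $\{x_n\}$ is *$P$-minimizing* if $x_n\in Q_P(k_n)$ for some $k_n\in K$ with $k_n\to0$.

**Definition 3.1** Problem $(S,f)$ is *B-well-posed at $P$* if $Q_P$ is upper semicontinuous at $0$. It is *weakly B-well-posed at $P$* if $d(x_n,E_P)\to0$ for every $P$-minimizing sequence. When $P=\mathrm{Min}$ we omit "at $P$" and write $Q$ for $Q_P$.

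The next fact is standard (compare [18, Proposition 3.3]).

**Proposition 3.2** *Problem $(S,f)$ is B-well-posed at $P$ if and only if every $P$-minimizing sequence in $S\setminus E_P$ has a cluster point in $E_P$.*

**Proof.** If such a sequence has no cluster point in $E_P$, the closure of its range misses $E_P$. The complement of this closure is a neighborhood of $E_P$ that violates upper semicontinuity. Conversely, if upper semicontinuity fails, some $P$-minimizing sequence stays outside an open neighborhood of $E_P$. ■

**Definition 3.3** [11] Problem $(S,f)$ is *DH-well-posed* at $\bar x\in\mathrm{Eff}$ if $\inf_{\alpha>0}\operatorname{diam}Q_{\{f(\bar x)\}}(\alpha k)=0$ for every $k\in K$.

**Definition 3.4** [17] Problem $(S,f)$ is *M-well-posed* if $d(f(x_n),\mathrm{Min})\to0$ implies $d(x_n,\mathrm{Eff})\to0$.

A scalar problem $(S,\varphi)$ is *well-set* [4] if every minimizing sequence outside $\operatorname{argmin}\varphi$ has a cluster point in $\operatorname{argmin}\varphi$. It is *metrically well-set* [5] if $d(x_n,\operatorname{argmin}\varphi)\to0$ for every minimizing sequence. It is *Tykhonov well-posed* if it has a unique solution, to which every minimizing sequence converges.

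## 4 Scalarization on an arbitrary part of the frontier

Let $\Delta_C(y)=d(y,C)-d(y,Y\setminus C)$ be the oriented distance [15]. For $\emptyset\neq P\subseteq\mathrm{Min}$ consider
$$\varphi_P(x)=\Delta_{P-K}(f(x)),\qquad x\in S .$$
For $P=\{\bar y\}$ this is the function $\Delta_{-K}(f(x)-\bar y)$ of [18].

No value $f(x)$ is interior to $P-K$. Otherwise $f(x)+k\le y$ for some $k\in K\setminus\{0\}$ and $y\in P$, against the minimality of $y$. Hence
$$\varphi_P(x)=d(f(x),P-K),\qquad \min_S\varphi_P=0,\qquad E_P\subseteq\operatorname{argmin}\varphi_P .$$
If $P$ is compact, then $P-K$ is closed and $\operatorname{argmin}\varphi_P=E_P$.

**Lemma 4.1** *Every $P$-minimizing sequence satisfies $\varphi_P(x_n)\to0$. The converse holds if $K$ is non-flat.*

**Proof.** If $x\in Q_P(k)$, then $\varphi_P(x)\le\|k\|$. If $\varphi_P(x_n)\to0$, then $f(x_n)\le y_n+v_n$ with $y_n\in P$ and $v_n\to0$. Non-flatness gives $k_n\in K$ with $v_n\le k_n$ and $k_n\to0$. ■

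**Theorem 4.2** *The following are equivalent.*

*i) $K$ is non-flat.*

*ii) For every problem $(S,f)$ and every nonempty $P\subseteq\mathrm{Min}$, the problem is B-well-posed at $P$ if and only if $(S,\varphi_P)$ is well-set and $\operatorname{argmin}\varphi_P=E_P$.*

*iii) There is $\psi:Y\to\mathbb R$, continuous at $0$, such that $(S,\psi\circ f)$ is well-set with solution set $f^{-1}(0)$ whenever $f$ is continuous, $0\in\mathrm{Min}$, and $(S,f)$ is B-well-posed at $\{0\}$.*

*In this case, $(S,f)$ is weakly B-well-posed at $P$ if and only if $(S,\varphi_P)$ is metrically well-set and $\operatorname{argmin}\varphi_P\subseteq\operatorname{cl}E_P$.*

**Proof.** Assume i). By Lemma 4.1, the vector and scalar problems have the same minimizing sequences. Applied to constant sequences, B-well-posedness at $P$ gives $\operatorname{argmin}\varphi_P=E_P$, and weak B-well-posedness gives $\operatorname{argmin}\varphi_P\subseteq\operatorname{cl}E_P$. Under these respective conditions, the vector and scalar requirements on sequences coincide. This proves ii) and the last assertion.

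Statement iii) follows from ii) with $\psi=\Delta_{-K}$.

Suppose i) fails. By homogeneity there are $v_n$ with $\|v_n\|=1/n$ such that $v_n\le k\in K$ forces $\|k\|>1$. Let $S=\{0,1,2,\dots\}\subseteq\mathbb R$, $f(0)=0$ and $f(n)=v_n$. Then $0\in\mathrm{Min}$ and $Q_{\{0\}}(k)=\{0\}$ for $\|k\|\le1$, so the problem is B-well-posed at $\{0\}$. If $\psi$ is continuous at $0$ and $\operatorname{argmin}(\psi\circ f)=\{0\}$, then $x_n=n$ is minimizing for $\psi\circ f$ and has no cluster point. Thus iii) fails. ■

Theorem 5.6 of [18] is the case of a solid cone and a singleton $P$. Statement iii) shows that no other continuous scalarizing function covers more cones. Corollary 5.8 of [18] extends in the same way.

**Corollary 4.3** *Let $Y$ be a Banach space. DH-well-posedness at $\bar x$ is equivalent to Tykhonov well-posedness of $(S,\varphi_{\{f(\bar x)\}})$, for all problems and all $\bar x\in\mathrm{Eff}$, if and only if $K-K=Y$.*

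**Proof.** If $K-K\ne Y$, the problem just constructed is DH-well-posed at $0$ and its scalarization is not Tykhonov well-posed.

Let $K-K=Y$ and $P=\{f(\bar x)\}$. By Lemma 4.1, Tykhonov well-posedness means that every $P$-minimizing sequence converges to $\bar x$. This clearly implies DH-well-posedness. Conversely, let $x_n\in Q_P(k_n)$ with $k_n\to0$ and $\|x_n-\bar x\|\ge r>0$. Passing to a subsequence, assume $\|k_n\|\le4^{-n}$, and put $k=\sum 2^nk_n\in K$. Then $x_n,\bar x\in Q_P(2^{-n}k)$ for all $n$. Since $Q_P(\alpha k)$ increases with $\alpha$, DH-well-posedness fails. ■

## 5 B-well-posedness of quasiconvex problems

We need only connectedness of the level sets. This covers $K$-quasiconvex functions and the $K$-quasiconnected functions of [18]. The sufficiency proof below uses a crossing argument familiar from the scalar case [6]. The necessity of a compact boundary reflects a classical property of upper semicontinuous maps (see [12]).

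**Theorem 5.1** *Let $f$ be continuous and $\emptyset\ne P\subseteq\mathrm{Min}$. Consider the conditions*

*a) $f(S)\cap\operatorname{cl}(P-K)=P$;*

*b) the boundary $\Gamma$ of $E_P$ relative to $S$ is compact.*

*If $S$ is locally compact and the level sets are connected, then a) and b) imply B-well-posedness at $P$. If $K$ is non-flat, then B-well-posedness at $P$ implies a) and b).*

**Proof.** Condition a) says that $E_P$ is the zero set of the continuous function $\varphi_P$. In particular it makes $E_P$ closed in $S$, so that $\Gamma\subseteq E_P$.

Assume a) and b). Suppose that $x_n\in S\setminus E_P$ has no cluster point in $E_P$, and that $f(x_n)\le y_n+k_n$ with $y_n\in P$, $k_n\in K$, $k_n\to0$. The connected set $L_n=\{x\in S:f(x)\le y_n+k_n\}$ contains $x_n$ and a point of $E_P$. Hence it meets $\Gamma$.

Since $\Gamma$ is compact, $\inf_n d(x_n,\Gamma)>0$. Choose $\delta>0$ below this infimum and so small that $\{x\in S:d(x,\Gamma)\le\delta\}$ is compact. Define $\rho=0$ on $E_P$ and $\rho=d(\cdot,\Gamma)$ on $S\setminus E_P$. This function is continuous on $S$, so $\rho(w_n)=\delta$ for some $w_n\in L_n$. A subsequence of $\{w_n\}$ converges to a point $w\in S$ with $\rho(w)=\delta$. But $\varphi_P(w_n)\le\|k_n\|$ gives $w\in E_P$, a contradiction.

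Now let $K$ be non-flat and the problem B-well-posed at $P$. Theorem 4.2 gives a). Given $b_n\in\Gamma$, choose $x_n\in S\setminus E_P$ with $\|x_n-b_n\|<1/n$ and $\varphi_P(x_n)<1/n$. By well-setness, $\{x_n\}$ has a cluster point in $S$. This is also a cluster point of $\{b_n\}$, so it lies in $\Gamma$. ■

**Corollary 5.2** *Let $X$ be finite dimensional, $S$ closed and convex, $f$ continuous and $K$-quasiconvex, and $K$ non-flat.*

*i) The problem is B-well-posed at $\bar y\in\mathrm{Min}$ if and only if $f^{-1}(\bar y)$ has compact boundary in $S$.*

*ii) If $\mathrm{Eff}$ is nonempty and bounded, the problem is B-well-posed if and only if $\mathrm{Eff}$ is closed.*

**Proof.** Condition a) holds for compact $P$. This gives i), and also sufficiency in ii), because $\mathrm{Min}=f(\mathrm{Eff})$ is then compact. Necessity in ii) follows from a). ■

For closed $S$ this contains Propositions 6.6 and 6.7 of [18]. Indeed, if $f^{-1}(\bar y)$ is compact, i) shows that every $\{\bar y\}$-minimizing sequence clusters in it. Suppose that $\mathrm{Min}$ and all these preimages are compact. Any sequence in $\mathrm{Eff}$ then has a subsequence whose values converge to some $\bar y\in\mathrm{Min}$. This subsequence is $\{\bar y\}$-minimizing by Lemma 4.1, so it clusters in $\mathrm{Eff}$. Hence $\mathrm{Eff}$ is compact and ii) applies.

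**Example 5.3** Let $S=\mathbb R$, $K=\mathbb R^2_+$ and $f(x)=(x^2,-x)$. Then $\mathrm{Eff}=[0,\infty)$, $\Gamma=\{0\}$, and $\mathrm{Min}-K=\{(s,t):t\le0,\ s\le t^2\}$ is closed. The problem is B-well-posed although its frontier is unbounded.

## 6 Weak B-well-posedness without a compact frontier

In this section $Y$ is a reflexive Banach space and $K$ is solid with a bounded base. Accordingly we fix $e\in\operatorname{int}K$, $h\in Y^*$ and $\beta\ge1$ such that
$$\|h\|=h(e)=1,\qquad \|k\|\le\beta h(k)\quad\text{for all }k\in K .$$
In finite dimensions this is possible for every solid $K$. A sequence is $\mathrm{Min}$-minimizing exactly when $x_n\in Q(\epsilon_ne)$ for some positive numbers $\epsilon_n\to0$.

### 6.1 An error bound

Pointwise estimates cannot be patched together on a non-compact frontier. We shall instead compare an approximately minimal value with a minimal point on the same level of $h$. The existence of this point is a weak form of the connectedness of convex frontiers (compare [19]). We obtain it directly from the scalarizing function of [14].

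**Lemma 6.1** *Let $A\subseteq Y$ be closed and convex, and let $y$ be a minimal point of $A$. Suppose that $z\in A$, $z\le y+\epsilon e$ and $h(z)<h(y)$. Then $A$ has a minimal point $a$ with $h(a)=h(z)$ and $a\le y+\epsilon e$.*

**Proof.** The function $g(v)=\min\{s\in\mathbb R:v\le y+se\}$ is finite, continuous, convex and nondecreasing. Moreover $g(y)=0$, and $g>0$ on $A\setminus\{y\}$ by minimality. The set
$$H=\{v\in A:\ h(v)=h(z),\ g(v)\le\epsilon\}$$
is closed and convex, and it contains $z$. It is bounded, because $\|y+\epsilon e-v\|\le\beta(h(y-z)+\epsilon)$ on $H$. Thus $g$ attains its minimum on $H$ at some $a$, and $g(a)>0$.

Suppose $a'\in A$, $a'\le a$ and $a'\ne a$. Then $h(a')<h(z)<h(y)$. Hence $b=\theta a'+(1-\theta)y$ satisfies $h(b)=h(z)$ for some $\theta\in(0,1)$. Since $g(b)\le\theta g(a')\le\theta g(a)<g(a)$, we have $b\in H$, against the choice of $a$. ■

**Definition 6.2** For $\epsilon>0$ put
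$$\omega(\epsilon)=\sup\Big\{\|k_1-k_2\|:\ k_1,k_2\in K,\ h(k_1)=h(k_2)\le1,\ \tfrac{k_1+k_2}{2}-\epsilon e\notin\operatorname{int}K\Big\}.$$
We call $K$ *uniformly rotund* if $\omega(\epsilon)\to0$ as $\epsilon\to0$.

**Theorem 6.3** *Let $0<\epsilon\le1$.*

*i) Let $f(S)+K$ be closed and convex, let $\mathrm{Min}$ be nonempty and bounded, and put $D=1+\operatorname{diam}\mathrm{Min}$. Then*
$$d(f(x),\mathrm{Min})\le\max\{2\beta\epsilon,\ D\,\omega(\epsilon/D)\}\qquad\text{for all }x\in Q(\epsilon e). \tag{1}$$

*ii) There are a possibly degenerate triangle $S\subseteq2\beta B$ and, for $f=\mathrm{id}$, a point $z\in Q(\epsilon e)$ with*
$$d(z,\mathrm{Min})\ge\frac{\omega(\epsilon)}{32\beta}-\beta\epsilon .$$

*Hence a bound tending to zero with $\epsilon$, valid for all problems in i) with $S=f(S)\subseteq 2\beta B$, exists if and only if $K$ is uniformly rotund.*

**Proof.** i) Let $z=f(x)\le y+\epsilon e$ with $y\in\mathrm{Min}$, and put $k_1=y+\epsilon e-z\in K$. If $h(z)\ge h(y)$, then $h(k_1)\le\epsilon$, so $\|z-y\|=\|\epsilon e-k_1\|\le2\beta\epsilon$.

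Otherwise apply Lemma 6.1 to $A=f(S)+K$, and put $k_2=y+\epsilon e-a\in K$. Since $y,a\in\mathrm{Min}$,
$$h(k_1)=h(k_2)=h(y-a)+\epsilon\le D .$$
Since $(z+a)/2\in A$ and $y$ is minimal,
$$\frac{k_1+k_2}2-\epsilon e=y-\frac{z+a}2\notin\operatorname{int}K .$$
Dividing by $D$ gives $\|z-a\|=\|k_1-k_2\|\le D\omega(\epsilon/D)$.

ii) We may assume $\omega(\epsilon)>0$. Halving the vectors in Definition 6.2 shows that $\omega(\epsilon/2)\ge\omega(\epsilon)/2$. So there is a pair $k_1,k_2$, admissible for $\omega(\epsilon/2)$, with $\|k_1-k_2\|\ge\omega(\epsilon)/4$. Put
$$k=\tfrac{k_1+k_2}{2},\qquad y=k-\epsilon e,\qquad z=\tfrac{k_1}{2},\qquad S=\operatorname{conv}\{0,y,z\}.$$
Then $y\notin K$, $z\in K\setminus\{0\}$ and $S\subseteq 2\beta B$.

Write the points of $S$ as $\alpha y+\gamma z$ with $\alpha,\gamma\ge0$ and $\alpha+\gamma\le1$. If $\alpha y+\gamma z\le y$, then $(1-\alpha)y\in K$, so $\alpha=1$. Thus $y$ is minimal, and $z\le k=y+\epsilon e$ gives $z\in Q(\epsilon e)$. A point with $\gamma>0$ is dominated by $\alpha y$, so $\mathrm{Min}\subseteq[0,y]$.

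For $s\in[0,1]$ and $v=z-sk$ we have $h(v)=(\frac12-s)h(k)$. Therefore
$$\tfrac14\|k_1-k_2\|=\|z-\tfrac k2\|\le\|v\|+|s-\tfrac12|\,\|k\|\le(1+\beta)\|v\|\le2\beta\|v\| .$$
It follows that $d(z,[0,y])\ge d(z,[0,k])-\epsilon\|e\|\ge\omega(\epsilon)/(32\beta)-\beta\epsilon$. ■

**Example 6.4** Let $Z$ be a uniformly convex Banach space with modulus of convexity $\delta_Z$. Give $Y=\mathbb R\times Z$ the maximum norm, and let $K=\{(t,u):\|u\|\le t\}$. With $e=(1,0)$, $h(t,u)=t$ and $\beta=1$,
$$\omega(\epsilon)=\sup\{\|u_1-u_2\|:\ \|u_i\|\le t\le1,\ \|u_1+u_2\|\ge2(t-\epsilon)\}.$$
If an admissible pair has $\|u_1-u_2\|\ge r$, then $t\ge r/2$ and $\epsilon\ge t\delta_Z(r)\geq r\delta_Z(r)/2$. So $K$ is uniformly rotund.

If $Z$ is a Hilbert space of dimension at least two, $K$ is a *Lorentz cone*. The parallelogram law gives $\omega(\epsilon)\le\sqrt{8\epsilon}$. The vectors $(1-\epsilon,\pm\sqrt{2\epsilon-\epsilon^2})$ in a plane of $Z$ give $\omega(\epsilon)\ge2\sqrt\epsilon$ for $\epsilon\le1$. Since $v\le2\|v\|e$ for all $v$, estimate (1) yields
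$$\varphi_{\mathrm{Min}}(x)\le d(f(x),\mathrm{Min})\le4\sqrt{D\,\varphi_{\mathrm{Min}}(x)}\qquad\text{whenever }\varphi_{\mathrm{Min}}(x)<\tfrac12 . \tag{2}$$
The constant does not depend on the dimension, and the exponent is optimal by Theorem 6.3 ii).

### 6.2 Quasiconvex objectives

The cone $K$ is *smooth* if, for each nonzero boundary point $k$, the elements of $K^+$ vanishing at $k$ form a ray. The cones of Example 6.4 are smooth when $Z$ is a Hilbert space or $L^p$ with $1<p<\infty$. The first step of the next proof is related to the description of quasiconvexity by extreme directions of $K^+$ in [7].

**Lemma 6.5** *Let $S$ be convex and $f$ continuous and $K$-quasiconvex. If $K$ is smooth and $\dim Y\ge3$, then $f(S)+K$ is convex.*

**Proof.** We first show that, if $c\notin[a,b]-K$, some $w$ satisfies $a\le w$, $b\le w$ and $c\not\le w$.

By separation there is $\lambda\in K^+$ with $\lambda(c)>\max\{\lambda(a),\lambda(b)\}$. Since $\dim Y\ge3$, there is $\mu\in Y^*\setminus\{0\}$ with $\mu(e)=\mu(a-b)=0$ and $\mu(c-a)\ge0$. As $e$ is an interior point, $\mu$ is negative somewhere on $K$. So there is a largest $t_0\ge0$ for which $\nu=\lambda+t_0\mu\in K^+$. We still have $\nu(c)>\max\{\nu(a),\nu(b)\}$. By maximality of $t_0$, the infimum of $\nu$ on the weakly compact base $K\cap\{h=1\}$ is zero. Hence $\nu(k)=0$ for some $k\in K\setminus\{0\}$.

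If $\nu(v)>0$, then $v+tk\in K$ for all large $t$. Otherwise the ray $v+\mathbb R_+k$ misses $K$, and separation gives $\xi\in K^+\setminus\{0\}$ with $\xi(k)=0$ and $\xi(v)\le0$. By smoothness $\xi$ is a positive multiple of $\nu$, which is absurd. Now choose $u$ with $\max\{\nu(a),\nu(b)\}<\nu(u)<\nu(c)$. For large $t$, the point $w=u+tk$ has the required properties.

Next let $x_0,x_1\in S$, $x_t=(1-t)x_0+tx_1$, $a=f(x_0)$ and $b=f(x_1)$. By quasiconvexity, $f(x_t)$ lies below every common upper bound of $a$ and $b$. So $f(x_t)\in[a,b]-K$ by the first step. Fix $p\in[a,b]$. The closed sets
$$\{t\in[0,1]: f(x_t)\in[a,p]-K\},\qquad\{t\in[0,1]: f(x_t)\in[p,b]-K\}$$
are nonempty and cover $[0,1]$, so they have a common element $t$. The convex set $f(x_t)+K$ meets both $[a,p]$ and $[p,b]$, hence it contains $p$. Thus $[a,b]\subseteq f(S)+K$, and convexity follows. ■

**Theorem 6.6** *Let $S$ be convex, let $f$ be continuous with weakly compact level sets, and let $\mathrm{Min}$ be nonempty and bounded. Assume either that $f$ is $K$-convex, or that $f$ is $K$-quasiconvex, $K$ is smooth and $\dim Y\ge3$. Then (1) holds.*

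*If moreover $K$ is uniformly rotund, the problem is weakly B-well-posed if and only if it is M-well-posed. In particular, it is then weakly B-well-posed whenever $f$ is injective with uniformly continuous inverse.*

**Proof.** The set $A=f(S)+K$ is convex, by $K$-convexity or by Lemma 6.5. If $y\in\operatorname{cl}A$, the level sets at $y+e/n$ are nonempty, nested and weakly compact. A common point $x$ satisfies $f(x)\le y$, so $A$ is closed. Theorem 6.3 now gives (1).

If $K$ is uniformly rotund, (1) shows that $d(f(x_n),\mathrm{Min})\to0$ along every $\mathrm{Min}$-minimizing sequence. Conversely, every sequence with this property is $\mathrm{Min}$-minimizing by Lemma 4.1. So the two notions of well-posedness concern the same sequences. ■

The level sets of a continuous $K$-quasiconvex function are weakly compact, for example, when $S$ is closed, bounded and convex in a reflexive space. No finite dimensionality, and no compactness or closedness of $\mathrm{Min}$ or $\mathrm{Eff}$, is required.

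**Remark 6.7** In the first two examples $K$ is the Lorentz cone of $\mathbb R^3$ and $f=\mathrm{id}$.

i) *Estimate (2) has no pointwise counterpart.* For $q\ge1$ let $S=\{(s,s,u):-1\le s\le0,\ |s|^q\le u\le1\}$. The origin is minimal, and $(s,s,|s|^q)\le\frac12|s|^{2q-1}e$. So no Hölder exponent at a single minimal point is valid for all $q$.

ii) *Boundedness of the frontier cannot be omitted.* For $S=\{(s,s,u):s\ge|u|^3\}$, the frontier is the closed curve $s=|u|^3$. The point $(1,1,0)$ is not on it. Yet it lies below $(u^3,u^3,u)+\epsilon_ue$, where $\epsilon_u=\sqrt{(u^3-1)^2+u^2}-(u^3-1)\to0$ as $u\to\infty$.

iii) *In the quasiconvex case, $\dim Y\ge3$ cannot be omitted.* Let $K=\mathbb R^2_+$, $S=[0,3]$ and $f(x)=(x,-\min\{x,1\}-\max\{x-2,0\})$. Then $f^{-1}$ is Lipschitz and $\mathrm{Eff}=[0,1]\cup(2,3]$. The constant sequence $3/2$ is $\mathrm{Min}$-minimizing, since $f(3/2)\le f(2)\in\operatorname{cl}\mathrm{Min}$.

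### 6.3 The faces of the ordering cone

In finite dimensions, the qualitative conclusion holds for some cones that are not uniformly rotund. We now determine all of them. The counterexample in the proof develops the construction of a non-closed frontier in [2].

**Theorem 6.8** *Let $\dim Y=m<\infty$ and let $K$ be solid. The following are equivalent.*

*i) $K$ has no face $F$ with $2\le\dim F\le m-2$.*

*ii) Every M-well-posed problem with closed convex upper image and nonempty bounded frontier is weakly B-well-posed.*

*iii) $(S,\mathrm{id})$ is weakly B-well-posed for every nonempty compact convex set $S\subseteq Y$.*

**Proof.** Clearly ii) implies iii).

*i) ⇒ ii).* Let $A=f(S)+K$ and $z_n=f(x_n)\le y_n+\epsilon_ne$, with $y_n\in\mathrm{Min}$ and $\epsilon_n\to0$. It suffices to prove that $d(z_n,\mathrm{Min})\to0$. Suppose instead that $d(z_n,\mathrm{Min})\ge r>0$ along a subsequence.

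As in the proof of Theorem 6.3, for large $n$ there are $a_n\in\mathrm{Min}$ with $h(a_n)=h(z_n)$ and $a_n\le y_n+\epsilon_ne$, and $\|y_n+\epsilon_ne-z_n\|\le\beta D$. We may therefore assume that $y_n,a_n,z_n$ converge to $y,a,z\in A$.

The vectors $y-z$ and $y-a$ are distinct elements of $K$ with the same value of $h$. Hence they are linearly independent. Let $k\neq0$ be their midpoint, and let $F$ be the face of $K$ having $k$ in its relative interior. This face contains both vectors, so $\dim F\ge m-1$ by i). Put $p=y-k=(z+a)/2\in A$. We show that $y_n-p\in K$ for large $n$. Since $y_n-p\to k\ne0$, this contradicts the minimality of $y_n$.

If $F=K$, then $k\in\operatorname{int}K$ and the claim is clear. Let $\dim F=m-1$. The points $y_n$, and hence $y$, lie on the boundary of $A$. So there is $\nu\in K^+\setminus\{0\}$ with $\nu\ge\nu(y)$ on $A$. From $p\in A$ we get $\nu(k)=0$, and therefore $\ker\nu=\operatorname{span}F$. Since $\nu(y_n-p)=\nu(y_n-y)\ge0$, we can write
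$$y_n-p=v_n+t_ne,\qquad v_n\in\operatorname{span}F,\quad t_n\ge0,\quad t_n\to0 .$$
Then $v_n\to k$, so $v_n\in F$ for large $n$. This proves the claim.

*iii) ⇒ i).* Let $F$ be a face with $1\le\dim F\le m-2$, and let $k$ be a relative interior point of $F$ with $h(k)=1$. There is a two-dimensional subspace $V\subseteq\ker h$ with $V\cap\operatorname{span}F=\{0\}$. Put $\Pi=k+V$. Since $F\cap\Pi=\{k\}$, the point $k$ is extreme in the compact convex set $C_0=K\cap\Pi$.

*Claim.* If $k$ is an extreme point of a compact convex set $C\subseteq\Pi$, there are points $y\in\Pi\setminus C$, arbitrarily close to $k$, such that $k$ is extreme in $\operatorname{conv}(C\cup\{y\})$.

The convex cone $T=\mathbb R_+(C-k)$ satisfies $T\cap(-T)=\{0\}$. Any $y\in\Pi$ outside $C\cup(k-T)$ keeps $k$ extreme. Suppose that a closed disc $U\subseteq\Pi$ centered at $k$ is covered by $C\cup(k-T)$. Then $U\cap(k+T)=U\cap C$, so $T$ is closed, and $T\cup(-T)=V$. The sets $T\setminus\{0\}$ and $(-T)\setminus\{0\}$ then disconnect the punctured plane, which is impossible. This proves the claim.

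Fix $\eta>0$. We construct points $y_n\in\Pi$ with $\|y_n-k\|<\eta/n$, and linear functionals $\lambda_n$, such that
$$\lambda_n>0\ \text{ on }K\setminus\{0\},\qquad\lambda_n(y_n)<0,\qquad\lambda_n(y_j)>0\quad(j\ne n). \tag{3}$$
We also keep $k$ extreme in $C_n=\operatorname{conv}(C_0\cup\{y_1,\dots,y_n\})$.

At step $n$, apply the claim to $C_{n-1}$. Take $y_n$ so close to $k$ that $\|y_n-k\|<\eta/n$ and $\lambda_j(y_n)>0$ for $j<n$. The compact convex set
$$G=\operatorname{conv}\big((K\cap\{h=1\})\cup\{y_1,\dots,y_{n-1}\}\big)$$
meets $\Pi$ exactly in $C_{n-1}$, because all the $y_j$ lie in $\Pi$. Thus $y_n\notin G$. Separating strictly and subtracting a multiple of $h$, we obtain $\lambda_n$ positive on $G$ and negative at $y_n$. This gives (3).

Now suppose that $\dim F\ge2$. Choose $z\in F\setminus\mathbb Rk$ so close to $k/2$ that $k-z\in F$. Carry out the construction with $\eta=\frac12d(z,[0,k])$, and let
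$$S=\operatorname{conv}\big(\{0,z,k\}\cup\{y_n:n\ge1\}\big).$$
This set is compact. By (3), $y_n$ is the unique minimizer of $\lambda_n$ on $S$, so it is minimal.

A convex combination giving positive weight to $z$ is dominated by the one with $z$ replaced by $0$. Hence $\mathrm{Min}\subseteq[0,k]+\eta B$ and $d(z,\mathrm{Min})\ge\eta$. But $z\le k=\lim y_n$, so the constant sequence $z$ is $\mathrm{Min}$-minimizing by Lemma 4.1. Thus iii) fails. ■

**Remark 6.9** Let $m\ge3$, and apply the construction of (3) to an extreme ray $F$ of any solid cone. The compact convex set $S'=\operatorname{conv}(\{0,k\}\cup\{y_n:n\ge1\})$ has $k\in\operatorname{cl}\mathrm{Min}\setminus\mathrm{Min}$. By Corollary 5.2, $(S',\mathrm{id})$ is not B-well-posed. So "weakly" cannot be deleted from Theorems 6.6 and 6.8.

M-well-posedness is not automatic either. Let $S=\operatorname{conv}((S'\times\{0\})\cup\{(k,1)\})\subseteq Y\times\mathbb R$, and let $f$ be the projection onto $Y$. Every efficient solution has last coordinate $0$, while $f(k,1)\in\operatorname{cl}\mathrm{Min}$.

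Example 3.14 of [18] shows, with a nonconvex feasible set, that M-well-posedness does not imply weak B-well-posedness. Theorem 6.8 gives compact convex examples in $\mathbb R^4_+$ and shows that none exists in lower dimension. In particular, three continuous convex objectives that separate the points of a compact convex set always define a weakly B-well-posed problem.

A cone with a proper face of dimension at least two is not uniformly rotund. For the problems $(S,\mathrm{id})$, with $S$ ranging over the compact convex subsets of $2\beta B$, Theorems 6.3 and 6.8 therefore give the following scheme.

| Ordering cone | Always weakly B-well-posed | Common rate in $\epsilon$ |
|---|---|---|
| Lorentz cone, dimension $\ge3$ | yes | $\epsilon^{1/2}$, optimal |
| $\mathbb R^3_+$ | yes | none |
| $\mathbb R^m_+$, $m\ge4$ | no | none |
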